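# Decentralized Basis Pursuit with Secret Measurements and Any Number of Byzantine Agents: A Threshold at Sparsity √p

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of an $s$-sparse vector in $\mathbb R^p$ from noiseless measurements spread over a network in which any number of agents may be Byzantine. The honest agents are connected, but have no trusted server and no signatures. We give a linearized Bregman algorithm in which each agent scores its possible updates on secret Gaussian measurements. Suppose that $N$ connected honest agents jointly satisfy a restricted isometry property of order $O(s\log^2p)$, and that each holds $\tilde O((p/s)N^9\log(1/\epsilon))$ secret measurements. With high probability, they all reach accuracy $\epsilon$ in $O(N^3\log(1/\epsilon))$ rounds. Conversely, on a network of degree four with $m$ Gaussian measurements per agent, every algorithm needs $\exp(\Omega(\min\{s/m,\,p/m^2\}))/\mathrm{poly}(N)$ bits per link against computationally unbounded Byzantine agents. For $s=p^\sigma$, it follows that agents with $p^\mu$ private Gaussian measurements each can cooperate at polynomial cost, for some $\mu<\sigma$, if and only if $\sigma>1/2$.**

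***Index Terms*—Basis pursuit, linearized Bregman, Byzantine agents, communication complexity**

## I. Introduction

A network of agents observes an unknown $s$-sparse signal $x^*\in\mathbb R^p$. Agent $i$ knows a matrix $A_i$ and the measurements $b_i=A_ix^*$, which are too few to determine $x^*$. For a set $H$ of agents, let $A_H$ and $b_H$ stack their data. When $A_H$ satisfies a restricted isometry property (RIP) [2], $x^*$ is the solution of the basis pursuit problem

$$\min_x\ \|x\|_1\quad \text{s.t.}\quad A_Hx=b_H. \tag{1}$$

Yuan, Ling, Yin and Ribeiro [1] approach (1) with a decentralized linearized Bregman algorithm. One of their reasons to remove the fusion center is robustness to failures, and another is that raw data can stay with its owner. Their algorithm, however, averages whatever it receives, so one faulty agent can spoil every estimate. We ask how much failure decentralized basis pursuit can survive, and find that the privacy of the data is what allows it to survive.

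We use the following model. Communication is in synchronous rounds over an undirected graph. *Honest* agents follow the algorithm. *Byzantine* agents send arbitrary messages, possibly a different one on each link. They collude, know $x^*$, read all messages and have unlimited computing power. There is no bound on their number, and there are no signatures or pre-shared keys. The honest agents must be connected to each other, but they do not know who is honest. Their only advantage is that some of their sensing rows are *secret*: these rows are independent standard Gaussian vectors, independent of everything else and initially known only to their owner.

Classical guarantees require much more of the network. Against $f$ Byzantine agents, reliable communication needs connectivity $2f+1$ [3], and exact optimization needs an honest majority and $2f$-redundant costs [4]. The resilient estimators in [5], [6] trim extreme values, so they need a bound on the number of faulty neighbors and a highly redundant graph. In exchange, these works allow an adversary who knows all the data.

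Testing untrusted input on trusted data is a known idea. It underlies semi-verified learning [7] and the methods in [8], [9], where a trusted server hears from each worker directly. Local losses are used to screen neighbors in [10], [11], and [12] pursues exact convergence by identifying Byzantine agents statistically. Our difficulty is that useful information must cross many hops, with possible forgeries at each hop, while no agent can estimate $x^*$ alone. To our knowledge, neither an efficient recovery algorithm nor a communication lower bound was known in this setting.

This paper gives both. Theorem 1 shows that a validated linearized Bregman algorithm converges linearly on any connected honest set with RIP, given enough secret rows. Theorem 2 is an exponential lower bound for all interactive algorithms. To compare them, let $s=p^\sigma$, and give each agent $m=p^\mu$ private Gaussian rows, where $\mu<\sigma$. Suppose that the network has polynomial size and the honest agents hold at least $s\log^4p$ rows in total. Then (Corollary 1):

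- If $\mu>(1+8\sigma)/10$, every honest agent recovers $x^*$ to accuracy $1/p$ with polynomial communication and computation.
- If $\mu<1/2$, even constant accuracy needs $\exp(p^{\Omega(1)})$ bits per link on some network.

The first range is nonempty exactly when $\sigma>1/2$, and the second contains every $\mu<\sigma$ when $\sigma\le 1/2$. Thus cooperation under attack has a threshold at $s=\sqrt p$, and the *sparser* signals are the hard ones. The scale $\sqrt p$ is familiar from signal detection in regression [13], [14]. Here it separates polynomial from exponential communication.

**Notation** $\mathcal N_i$ denotes the neighbors of agent $i$, and $\|\cdot\|$ the Euclidean norm. $\mathrm{Top}_s(x)$ keeps the $s$ entries of $x$ of largest magnitude. Scalar functions act entrywise on vectors. Logarithms are natural, $p\ge3$, and $L\triangleq\log p$. TV is total variation distance.

## II. Background of Linearized Bregman

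Let $\Phi(v)=\frac12\|\mathrm{Shrink}(v)\|^2$, where Shrink is soft thresholding. Up to scaling, the iteration of [1] is

$$x_i=\nabla\Phi(v_i),\qquad u_i=v_i-hA_i^T(A_ix_i-b_i),\qquad v_i^+=\sum\nolimits_j w_{ij}u_j. \tag{2}$$

It works on the dual of the augmented $\ell_1$ model [15]. With $v=A^Ty$, the dual objective is $\Phi(v)-\langle v,x^*\rangle$. This expression makes sense for every $v$, including a forged one. It is also *linear* in the unknown $x^*$, so an agent can estimate it from far fewer rows than it needs to estimate $x^*$.

A forged $v$ can have a good objective value although $\mathrm{Shrink}(v)$ is dense, and RIP is then of no use. We prevent this by giving Shrink an exponential tail, in the spirit of [16]. For an error radius $R>0$, put $\lambda\triangleq R/(L\sqrt s)$ and define an even convex function $\varphi$ by

$$\varphi(0)=\varphi'(0)=0,\qquad \varphi''(t)=\min\{1,\ e^{|t|/\lambda}/p\}. \tag{3}$$

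For $0\le t\le\lambda L$ we have $\varphi'(t)=\lambda(e^{t/\lambda}-1)/p$. Beyond $\lambda L=R/\sqrt s$, the function $\varphi'$ has slope one. From now on $\Phi(v)\triangleq\sum_c\varphi(v_c)$ and $\psi\triangleq(\varphi')^{-1}$. We will use

$$|t-\varphi'(t)|\le \frac R{\sqrt s},\qquad \varphi''\le\frac{|\varphi'|}\lambda+\frac1p,\qquad |\varphi'|\le\frac{2\varphi}\lambda+\frac{2\lambda L}p. \tag{4}$$

The first two bounds are immediate from (3). For the third, let $a=\lambda(1-1/p)\ge\lambda/2$. On $[0,\lambda L]$ we have $\varphi(t)=\lambda\varphi'(t)-\lambda t/p\ge a\varphi'(t)-\lambda^2L/p$. This inequality persists for larger $t$, where $\varphi'\ge a$ and $\varphi''=1$.

## III. Validated Linearized Bregman

The agents know $s$, a bound $R_0\ge\|x^*\|$, a bound $\Delta$ on the degrees of honest agents, and a group size $N$. Given an accuracy $\epsilon\in(0,1/2]$ and a failure probability $\gamma\in(0,1)$, set

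$$P=\Big\lceil\log_2\frac1\epsilon\Big\rceil,\qquad T=10^6N^3,\qquad \nu=\Big\lceil 6400\,T^2\,\frac ps\,\log\frac{4(\Delta+1)NPT}{\gamma}\Big\rceil .$$

The algorithm has $P$ phases of $T$ rounds. Besides $(A_i,b_i)$, which need not be secret, agent $i$ holds $PT$ batches of $\nu$ secret rows. A batch is written $(C,d)$, with $d=Cx^*$.

A phase starts from an $s$-sparse estimate $\hat x_i$ and $\hat v_i=\psi(\hat x_i)$. In round $k$, agent $i$ forms the candidates

$$\textit{descent: }\ u_i(k)=v_i(k)-\tfrac16A_i^T(A_ix_i(k)-b_i),\quad\text{where } x_i(k)=\varphi'(v_i(k)), \tag{5a}$$

$$\textit{averaging: }\ \tfrac12\big(v_i(k)+v_j(k)\big),\quad j\in\mathcal N_i. \tag{5b}$$

Here $v_j(k)$ is whatever neighbor $j$ sent. The agent drops each candidate $w$ with $\|w-\hat v_i\|>7R\sqrt{p/s}$. It scores the others on an unused batch:

$$\textit{validation: }\ \Phi(w)-\langle w,\tilde x\rangle,\quad\text{where }\tilde x=\hat x_i+\tfrac1\nu C^T(d-C\hat x_i). \tag{5c}$$

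The operator Round clips each entry to $[-6R_0,6R_0]$ and rounds it to the nearest multiple of $R/(4T\sqrt p)$.

**Algorithm 1** Validated linearized Bregman at agent $i$

1. Initialize $\hat x_i=0$ and $R=R_0$.
2. Repeat $P$ times:
   - Define $\varphi$ by (3). Set $\hat v_i=\psi(\hat x_i)$ and $v_i(0)=\mathrm{Round}(\hat v_i)$.
   - For $k=0,\dots,T-1$, exchange $v_i(k)$ with the neighbors. Let $w$ be a remaining candidate of lowest score, or $v_i(k)$ if none remains. Set $v_i(k+1)=\mathrm{Round}(w)$.
   - Set $\hat x_i=\mathrm{Top}_s\big(\frac1T\sum_{k<T}x_i(k)\big)$ and halve $R$.
3. Return $\hat x_i$.

The algorithm has no weight matrix and never decides who is honest. A round costs four matrix-vector products and $O(\Delta p)$ further operations. A message has $O(p\log(pN/\epsilon))$ bits.

## IV. Convergence Analysis

Put $K=\lceil10^6sL^2\rceil$. We say that a set $H$ of agents has RIP if

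$$\tfrac12\|w\|^2\le\|A_Hw\|^2\le2\|w\|^2\quad\text{for all $K$-sparse } w. \tag{6}$$

Split an arbitrary $w$ into blocks of $K$ entries in order of decreasing magnitude. The norms of all blocks but the first sum to at most $\|w\|_1/\sqrt K$. Hence, for every $w$ and every $j\in H$,

$$\|A_jw\|\le\sqrt2\Big(\|w\|+\frac{\|w\|_1}{\sqrt K}\Big),\qquad \|w\|\le\sqrt2\,\|A_Hw\|+\frac{3\|w\|_1}{\sqrt K}. \tag{7}$$

The second inequality implies that $x^*$ is the unique solution of (1).

**Definition** Fix a phase with radius $R$, and let $v^*=\psi(x^*)$. Define

$$D(v)\triangleq\Phi(v)-\Phi(v^*)-\langle v-v^*,x^*\rangle,\qquad e(v)\triangleq\nabla D(v)=\varphi'(v)-x^*.$$

Let $\mathcal V$ be the convex set $\{v:D(v)\le5R^2\}$, and let

$$G(v,v')\triangleq\tfrac12D(v)+\tfrac12D(v')-D\big(\tfrac{v+v'}2\big).$$

All honest agents share the function $D$, even though their starting points differ.

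**Lemma 1** *Let $H$ have RIP, $j\in H$, and $v,v'\in\mathcal V$. Then:*

*(a) $\|e(v)\|\le\sqrt{10}R$, $\ \|e(v)\|_1\le R\sqrt K/40$, and $\sum_c\varphi''(v_c)\le K$.*

*(b) With $z=A_je(v)$, we have $D(v-\frac16A_j^Tz)\le D(v)-\frac1{12}\|z\|^2$.*

*(c) $\|A_j(\varphi'(v)-\varphi'(v'))\|\le10\sqrt{G(v,v')}$.*

**Proof:** (a) $D$ is nonnegative with a 1-Lipschitz gradient, so $\|e(v)\|^2\le2D(v)$. Further, $D$ is a sum of nonnegative coordinate terms. Outside the support $S$ of $x^*$, the term is $\varphi(v_c)$. By (4),

$$\sum_{c\notin S}|\varphi'(v_c)|\le10R^2/\lambda+2\lambda L\le12L\sqrt s\,R .$$

Thus $\|e(v)\|_1\le16L\sqrt s\,R\le R\sqrt K/40$. By (4) again, $\sum_c\varphi''(v_c)\le s+12L^2s+1\le K$.

(b) Let $g=A_j^Tz$. By (a) and (7), $\|z\|\le5R$. By (6), the $K$ largest entries of $g$ have squared norm at most $2\|z\|^2$. Every other entry therefore satisfies $g_c^2\le2\|z\|^2/K\le\lambda^2$. On these other coordinates, $\varphi''$ grows by a factor of at most $e^{1/6}<2$ along the step. On the $K$ largest we use $\varphi''\le1$. Since $\langle e(v),g\rangle=\|z\|^2$, Taylor's formula and (a) give

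$$D(v-g/6)\le D(v)-\tfrac16\|z\|^2+\tfrac1{72}(2+4)\|z\|^2 .$$

(c) Let $y=\varphi'(v)-\varphi'(v')$ and $a_c=\max\{\varphi''(v_c),\varphi''(v'_c)\}$. Between $v_c$ and $v_c'$ we have $\varphi''\le a_c$. So for $t,t'$ in that interval,

$$\varphi(t)-\varphi(t')-\varphi'(t')(t-t')\ge(\varphi'(t)-\varphi'(t'))^2/(2a_c).$$

Take $t'$ to be the midpoint and average over the two endpoints. This gives $G\ge\sum_cy_c^2/(8a_c)$. Since $a_c\le1$ and $\sum_ca_c\le2K$, we get $\|y\|^2\le8G$ and, by Cauchy–Schwarz, $\|y\|_1^2\le16KG$. Now apply (7). ■

**Theorem 1** *Let $x^*$ be $s$-sparse with $\|x^*\|\le R_0$. Let $H$ be a connected set of at most $N$ honest agents that has RIP. Assume that each agent of $H$ has degree at most $\Delta$ and holds*

$$PT\nu=O\Big(\frac ps\,N^9\log\frac1\epsilon\,\log\frac{2\Delta NP}\gamma\Big)$$

*secret rows. Whatever the agents outside $H$ do, with probability at least $1-\gamma$, Algorithm 1 returns*

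$$\|\hat x_i-x^*\|\le\epsilon R_0\quad\text{for all } i\in H$$

*after $PT=O(N^3\log(1/\epsilon))$ rounds.*

**Proof:** *Step 1: Bounding the validation error.*

For fixed vectors $y,y'$ and $0<\tau<1$, polarization and the chi-square tail bound give

$$\Pr\big\{|\langle y,(I-C^TC/\nu)y'\rangle|>\tau\|y\|\|y'\|\big\}\le4e^{-\nu\tau^2/8}. \tag{8}$$

The candidates of a round are determined before its batch is used, so they are independent of that batch. Apply (8), conditionally on the past, with $y=w-\hat v_i$, $y'=x^*-\hat x_i$ and $\tau=\sqrt{s/p}/(28T)$. The agents of $H$ score at most $(\Delta+1)NPT$ candidates in total. With probability at least $1-\gamma$, none of these events occurs, and we assume so below.

It suffices to show that if $\|\hat x_i-x^*\|\le R$ for all $i\in H$ at the start of a phase, then the same holds with $R/2$ at its end.

Up to a constant independent of $w$, the score (5c) equals $D(w)+\langle w-\hat v_i,x^*-\tilde x\rangle$. Also $x^*-\tilde x=(I-C^TC/\nu)(x^*-\hat x_i)$. For each remaining candidate, the inner product is thus at most $7\tau R^2\sqrt{p/s}=R^2/(4T)$ in absolute value. So the chosen candidate minimizes $D$ among the remaining ones up to $R^2/(2T)$.

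*Step 2: Bounding $D(v_i(k))$.*

No $w\in\mathcal V$ is dropped, because (4) and Lemma 1(a) give

$$\|w-\hat v_i\|\le(\sqrt{10}+1)R+2R\sqrt{p/s}\le7R\sqrt{p/s}.$$

Such a $w$ also has $\|w\|_\infty\le6R_0$. Hence Round moves it by at most $R/(8T)$, which increases $D$ by at most $R^2/(2T)$.

The vector $\hat x_i-x^*$ is $2s$-sparse. By convexity and (4),

$$D(\hat v_i)\le\langle\hat v_i-v^*,\hat x_i-x^*\rangle\le R^2+\frac{2R}{\sqrt s}\sqrt{2s}\,R<3.9R^2 .$$

So $D(v_i(0))\le4R^2$. If $D(v_i(k))\le(5-1/T)R^2$, then $D(u_i(k))\le D(v_i(k))$ by Lemma 1(b), and Step 1 gives

$$D(v_i(k+1))\le D(w)+R^2/T\quad\text{for every candidate } w\in\mathcal V. \tag{9}$$

Taking $w=u_i(k)$ shows by induction that $D(v_i(k))\le(4+k/T)R^2$ for $k\le T$. All iterates of agents in $H$ therefore lie in $\mathcal V$, and so do their midpoints.

*Step 3: Bounding the residuals and the disagreement.*

Fix a spanning tree of $H$, with degrees $n_i$. Put $w_{ij}=1/(2n_i+2n_j)$ on its edges and $w_{ij}=0$ otherwise, so that $\sum_jw_{ij}\le1/2$. The agents need not know this tree.

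Average (9) over the candidates, with weight $w_{ij}$ on the midpoint with $j$ and the remaining weight on $u_i(k)$. Then sum over $i\in H$. By the symmetry of the weights and Lemma 1(b),

$$\sum_{i\in H}D(v_i(k+1))\le\sum_{i\in H}D(v_i(k))-\mathcal E(k)+\frac{NR^2}T,$$

where

$$\mathcal E(k)\triangleq\sum_{\text{tree edges }ij}\frac{G(v_i(k),v_j(k))}{n_i+n_j}+\frac1{24}\sum_{j\in H}\|A_jx_j(k)-b_j\|^2 .$$

Summing over $k$ yields

$$\sum_{k<T}\mathcal E(k)\le5NR^2. \tag{10}$$

*Step 4: Bounding $\|x_i(k)-x^*\|$.*

Along any tree path, the sum of $n_a+n_b$ over its edges $ab$ is at most $4N$. Lemma 1(c) and Cauchy–Schwarz give $\|A_j(x_i(k)-x_j(k))\|\le20\sqrt{N\mathcal E(k)}$ for all $i,j\in H$. Therefore

$$\|A_H(x_i(k)-x^*)\|\le\sqrt{24\,\mathcal E(k)}+20N\sqrt{\mathcal E(k)}\le25N\sqrt{\mathcal E(k)} .$$

By (7) and Lemma 1(a), $\|x_i(k)-x^*\|\le36N\sqrt{\mathcal E(k)}+3R/40$. By (10), the average of the $x_i(k)$ over the phase has distance at most

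$$36\sqrt{5N^3/T}\,R+3R/40<R/4$$

from $x^*$. Since $x^*$ is $s$-sparse, $\mathrm{Top}_s$ at most doubles this distance. ■

**Remark** Step 3 explains the robustness. Up to the validation error, each agent does at least as well as any mixture of its honest candidates. A forged message is accepted only if it is about as useful as they are. The agents outside $H$ enter the bound only through $\log\Delta$.

## V. Communication Lower Bound

The *ladder* with $N\ge2$ layers has agents $(l,a)$, where $1\le l\le N$ and $a\in\{0,1\}$. Two agents are neighbors if their layers are consecutive. For $z\in\{0,1\}^N$, let the agents $(l,z_l)$ be honest and all others Byzantine. The honest agents form a path. Each holds $m$ measurements, all with secret rows.

An algorithm may depend on the graph and on the names of the agents. It may use private and public coins and unlimited computation. Its *cost* $B$ is the number of rounds times the length of a message in bits.

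We draw the signal as follows. Take $s$ disjoint blocks of $g=\lfloor p/s\rfloor$ coordinates, and choose one coordinate uniformly from each. On these coordinates place a vector $\xi$ that is uniform on the unit sphere of $\mathbb R^s$. We call data *planted* if it is $(A,Ax^*)$ with $A$ standard Gaussian. We call it *null* if it is $(A,b)$ with $A$ and $b$ independent and standard Gaussian. The next lemma is a second moment bound of the kind used in [13].

**Lemma 2** *Let $6M\le s-1$. After averaging over $x^*$, the law of $M$ planted rows has a density $\Lambda$ with respect to the null law, and $\mathbb E_{\rm null}\Lambda^2\le\exp(\frac12+4M^2/p)$.*

**Proof:** Replace $b=Ax^*$ by $tAx^*+\sqrt{1-t^2}\,\zeta$, where $0<t<1$ and $\zeta$ is standard Gaussian. The chi-square divergence is lower semicontinuous under weak convergence, so it suffices to prove the bound for each $t$.

By Mehler's formula, the second moment is $\mathbb E(1-\rho)^{-M}$, where $\rho=t^2\langle x,x'\rangle$ for two independent signals. Here $\rho$ has the law of $t^2w\xi_1$, with $\xi_1$ independent of

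$$w^2=\sum\nolimits_{c=1}^s\beta_c\,\xi_c'^2\le1,$$

where the $\beta_c$ are independent Bernoulli$(1/g)$ variables. Since $(1-\rho)^{-1}\le e^\rho/(1-\rho^2)$,

$$\big(\mathbb E(1-\rho)^{-M}\big)^2\le\mathbb Ee^{2M\rho}\cdot\mathbb E(1-\xi_1^2)^{-2M}.$$

The second factor is a beta moment. It equals $\prod_{j=1}^{2M}\big(1+\frac1{s-1-2j}\big)\le e$.

The first factor is at most $\mathbb E\exp(2M^2w^2/s)$, because $\mathbb Ee^{a\xi_1}\le e^{a^2/(2s)}$. By Jensen's inequality, this can only grow if $\xi'$ is replaced by a $N(0,I/s)$ vector. So the first factor is at most

$$\Big(1+\frac{(1-4M^2/s^2)^{-1/2}-1}g\Big)^s\le\exp\frac{4M^2}{sg}\le\exp\frac{8M^2}p. \qquad■$$

**Theorem 2** *Let $s\le p$, and suppose that*

$$r\triangleq\Big\lfloor\min\Big\{\frac s{25m},\ \frac p{512m^2}\Big\}\Big\rfloor\ge1 .$$

*Consider an algorithm on the ladder. Assume that for every $s$-sparse unit vector $x^*$, every $z$ and every Byzantine strategy, the honest agent of layer $N$ outputs $\hat x$ with $\|\hat x-x^*\|\le1/2$ with probability at least $2/3$. Then its cost satisfies*

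$$B\ge\frac{e^{r/2}}{(36N^2)^2}.$$

**Proof:** *Step 1: Constructing the attack.*

Draw $x^*$ as above and $z$ uniformly. Fix the public coins. We use the covering construction of [17]. On each link from an honest agent to a Byzantine neighbor, the neighbor simulates the tree of all non-backtracking walks that start with this link. Each vertex of that tree runs the algorithm under the name of the endpoint of its walk, with independent null data and private coins.

The execution is then a faithful run of the algorithm on the universal covering tree of the ladder. The data is planted on one path and null elsewhere. Only finitely many vertices matter, since the number of rounds is finite.

For an interval $I$ of layers, let *world $I$* be the same run with planted data only at the path vertices in $I$. The real run is world $[1,N]$. Let link $l$ join the path vertices of layers $l$ and $l+1$, and let $\Pi_l$ be its transcript. Define

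$$\mathsf d_l(I,I')\triangleq\text{TV between the laws of }(x^*,z,\Pi_l)\text{ in worlds $I$ and $I'$},$$

and put $I_l\triangleq I\cap(l-r,l+r]$. We will show that $\mathsf d_l(I,I_l)$ is always small.

*Step 2: Two properties of transcripts.*

Given $(x^*,z)$, the inputs on the two sides of link $l$ are independent. The event $\{\Pi_l=\pi\}$ is a product of one event for each side (cf. [18]). This has two consequences.

(i) Suppose that $I$ and $I'$ agree on the layers above $l$. Given $(x^*,z,\Pi_l)$, the inputs on the upper side have the same law in both worlds. So the joint law of $(x^*,z)$ and anything computed on that side changes by at most $\mathsf d_l(I,I')$.

(ii) Let $I^-=I\cap(-\infty,l+r]$ and $I^+=I\cap(l-r,\infty)$. Then

$$\mathsf d_l(I,I_l)\le\mathsf d_l(I^-,I_l)+\mathsf d_l(I^+,I_l). \tag{11}$$

To see this, factor the probability of a transcript, given $(x^*,z)$, into its lower and upper parts. Let $f_-$ and $f_+$ be the ratios of these factors between worlds $I$ and $I_l$. The three distances in (11) are the expectations in world $I_l$ of $(1-f_-f_+)_+$, $(1-f_-)_+$ and $(1-f_+)_+$. The first is pointwise at most the sum of the other two.

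*Step 3: Bounding $\mathsf d_l$ for short intervals.*

Let $\eta(\ell)$ be the largest value of $\mathsf d_l(I,I_l)$ over all links $l$ and all intervals with $I\subseteq(l-\ell,l+r]$ or $I\subseteq(l-r,l+\ell]$. We claim that

$$\eta(2r+1)\le\sqrt B\,e^{-r/4}. \tag{12}$$

The two cases are symmetric, so let $I\subseteq(l-2r-1,l+r]$. We may assume $l>r$, since otherwise $I=I_l$.

Condition on $z_l$ and $z_{l+1}$. Seen from link $l$, the covering tree does not depend on the rest of $z$. It has $2^r$ vertices $u$ that are reached from the lower end of the link by $r$ downward steps. The subtrees rooted at these vertices are disjoint. The path enters one of them, with a uniformly distributed root $U$, and this subtree contains all path vertices in $I\setminus I_l$.

Let $\omega_u$ collect the data and coins in the subtree of $u$, and let $\omega_0$ collect all other inputs. When all data is null, these variables are independent. Given $\omega_0$, the transcript $\Pi_l$ is determined by the $B$ bits sent upward. Hence the mutual informations under the null law satisfy

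$$\sum\nolimits_u\mathcal I(\omega_u;\Pi_l\mid\omega_0)\le B\log2 .$$

Let $F(u,\omega_0,\omega_u)$ be the TV distance between the null conditional laws of $\Pi_l$ given $(\omega_0,\omega_u)$ and given $\omega_0$. Write $F=F(U,\omega_0,\omega_U)$. Pinsker's inequality gives $\mathbb E_{\rm null}F^2\le2^{-r-1}B\log2$.

In world $I$, all these subtrees except that of $U$ are null. In world $I_l$ they are all null, and $(x^*,z,\omega_0)$ has the same law as in world $I$. By convexity of TV, $\mathsf d_l(I,I_l)\le\mathbb E_IF$.

The function $F$ does not involve $x^*$, and world $I$ has $M\le4rm$ planted rows. Our choice of $r$ ensures $6M\le s-1$ and $4M^2/p\le r/8$. By Lemma 2 and Cauchy–Schwarz,

$$(\mathbb E_IF)^2=(\mathbb E_{\rm null}\Lambda F)^2\le e^{1/2+r/8}\,2^{-r-1}B\log2\le Be^{-r/2}.$$

This proves (12).

*Step 4: Extending the bound to long intervals.*

Lemma 2 fails for long intervals, whose data determine $x^*$. We double the length using Step 2 instead. Let $\ell_t=2r+2^t$. We claim that

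$$\eta(\ell_{t+1})\le4\,\eta(\ell_t). \tag{13}$$

By symmetry, let $I\subseteq(l-\ell_{t+1},l+r]$. Put $j=l-r-2^t$ and $I'=I\cap(j-r,\infty)$. Then $I'\subseteq(l-\ell_t,l+r]$ and $I'_l=I_l$, so

$$\mathsf d_l(I',I_l)\le\eta(\ell_t).$$

If $j<1$, then $I'=I$ and we are done. Otherwise $j$ is a link, $I\subseteq(j-\ell_t,j+\ell_t]$ and $I'_j=I_j$. By (i), the triangle inequality and (11),

$$\mathsf d_l(I,I')\le\mathsf d_j(I,I')\le\mathsf d_j(I,I_j)+\mathsf d_j(I',I_j)\le3\,\eta(\ell_t).$$

Adding the last two displays proves (13). With $t=\lceil\log_2N\rceil$, (12) and (13) give $\eta(N)\le4N^2\sqrt B\,e^{-r/4}$.

*Step 5: Bounding the probability of success.*

Apply (i) to link $N-1$. Up to an error of $\eta(N)$, the last honest agent succeeds with the same probability as in a world with at most $r+1$ planted layers. That world has at most $2s/25$ planted rows.

Reveal the support of $x^*$ and all the data in that world. Let $Q$ be the orthogonal projection of $\mathbb R^s$ onto the span of the planted rows restricted to the support. The reflection $\xi\mapsto2Q\xi-\xi$ preserves both the law of $\xi$ and the data. If $\|Q\xi\|^2<3/4$, it moves $\xi$ by more than 1, so an output is correct for at most one of the two signals. By Markov's inequality, $\Pr\{\|Q\xi\|^2\ge3/4\}\le8/75<1/9$. The success probability in this world is therefore at most $5/9$.

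We conclude that $\frac23\le\frac59+4N^2\sqrt B\,e^{-r/4}$, which is the stated bound. ■

**Remark** The attack needs exponential computation, but it uses no knowledge of $x^*$ and no eavesdropping. The bound holds for every $N$, including when the honest agents together hold many more than $p$ rows.

## VI. The Threshold

**Corollary 1** *Fix $0<\mu<\sigma<1$. Let $s=\lfloor p^\sigma\rfloor$, $m=\lfloor p^\mu\rfloor$ and $p\to\infty$. Consider all networks with at most $p^2$ agents whose honest agents are connected and number at least $(s/m)\log^4p$. Each honest agent holds $m$ secret rows, and $x^*$ is $s$-sparse with $\|x^*\|\le1$.*

*(a) If $\mu>(1+8\sigma)/10$, Algorithm 1 gives all honest agents error at most $1/p$ with probability $1-o(1)$, at polynomial cost and with polynomial computation.*

*(b) If $\mu<1/2$, any algorithm that gives all honest agents error at most $1/2$ with probability $2/3$, on all these instances, has cost $\exp(p^{\Omega(1)})$.*

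*In particular, some $\mu<\sigma$ admits polynomial cost if and only if $\sigma>1/2$.*

**Proof:** Let $N=\lceil(s/m)\log^4p\rceil$.

(a) Each agent takes $\lfloor m/2\rfloor$ of its rows, divided by $\sqrt{N\lfloor m/2\rfloor}$, as $A_i$. For each honest agent, fix a connected honest set of exactly $N$ agents that contains it. This set has RIP except with probability $\exp(-\Omega(s\log^4p))$ [2, Ch. 9]. Apply Theorem 1 with $\Delta=p^2$, $\gamma=p^{-3}$ and $\epsilon=1/p$. It requires $p^{1+8\sigma-9\mu+o(1)}\le m/2$ secret rows. A union bound over the agents finishes the proof.

(b) Apply Theorem 2 to the ladder with $N$ layers. Here $r=\Theta(p^{\min\{\sigma-\mu,\,1-2\mu\}})$. ■

Two short results complete the picture. The first shows that the obstacle in Theorem 2 is communication, since the information is present.

**Proposition 1** *Suppose that messages may contain real numbers, and that honest degrees are at most $\Delta$. Let $H$ be a connected set of at most $N$ honest agents for which $x^*$ is the unique solution of (1). If each agent of $H$ has one secret row, they can all recover $x^*$ exactly, almost surely.*

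**Proof:** Flood the blocks $(A_j,b_j)$ for $N$ rounds, as in [3]. In round $k$, accept at most $(\Delta+1)^{k-1}$ blocks from each neighbor, a limit that honest neighbors never exceed. Then solve basis pursuit for every consistent collection of known blocks, keeping one solution for each. The resulting finite list contains $x^*$ and is independent of the secret row. Almost surely, only $x^*$ fits that row. ■

The second shows that on long ladders, the barrier $m\approx\sqrt p$ is tight up to a logarithmic factor even for dense signals.

**Proposition 2** *There is an absolute constant $c$ with the following property. Let $\|x^*\|\le1$ and $\epsilon,\gamma\le1/2$. Suppose that $c\sqrt{p\log(N/\gamma)}\le m\le p$ and $N\ge c\,(p/m)\log(1/\epsilon)$. On the ladder, all honest agents can then reach error $\epsilon$ with probability $1-\gamma$, at cost $O(Np\log(pN/\epsilon))$.*

**Proof:** Sweep from layer 1 to layer $N$ and back, starting from the zero vector. Each agent has two turns, and uses two fresh batches of $n=\lfloor m/4\rfloor$ rows in each. In a turn it receives two vectors from the preceding layer, one of them honest. At the start of a sweep it uses its own vector twice.

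With the first batch, it fits a point on the line through the two vectors by least squares, as in aggregation [19]. The error of the best point on the line is orthogonal to the line. Hence the fitted point has squared error $1+\zeta^2/\chi_n^2$ times that of the best point, where $\zeta$ is standard Gaussian.

It then projects onto the solutions of the second batch. This removes a $\mathrm{Beta}(\frac n2,\frac{p-n}2)$ fraction of the squared error. For large $c$, with probability $1-\gamma$, all $2N$ honest turns have $\zeta^2/\chi_n^2\le n/(4p)$ and a removed fraction of at least $n/(2p)$. Each turn then multiplies the honest squared error by at most $1-n/(4p)$.

Finally, the agent projects onto the unit ball and rounds with error at most $\epsilon/(4N)$. In the second sweep, every honest error is at most $e^{-Nn/(8p)}+\epsilon/2\le\epsilon$. ■

**Remark** Corollary 1 determines the threshold in $\sigma$. For $\sigma>1/2$, it does not determine the smallest workable $\mu$ on general networks: the range $1/2\le\mu\le(1+8\sigma)/10$ remains open. We have not optimized the constants or the power of $N$ in Theorem 1, and we have not treated noisy measurements.
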